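\documentclass{ifacconf}

\usepackage{mathtools,amsfonts,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\ifacqed}{\hfill\vphantom{l}\qed}

\begin{document}
\begin{frontmatter}

\title{On the Exact Convergence Rate of Singular Liouville Dynamic Mode Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how fast singular Liouville dynamic mode decomposition (SLDMD) converges when it is trained on $M$ independently sampled trajectories in $\R^n$. Let $k=(n!M)^{1/n}$. For every nonzero polynomial vector field, the uniform error of the model is almost surely $k^{-(1+o(1))k}$. The error in operator norm is $(\mu_r/\mu_d)^{(1+o(1))k/2}$, where $\mu_r<\mu_d$ are the kernel parameters, and no operator of rank $M$ attains a better exponent. The model is also shown to converge for every entire vector field of finite order $\rho$, including those outside the Hilbert spaces used by the algorithm, with the sharp bound $k^{-(1-o(1))k/\max(1,\rho)}$. No density hypothesis is imposed, and the trajectories need not be short or visit the set on which the error is measured.
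\end{abstract}

\end{frontmatter}

\section{Introduction}
Dynamic mode decomposition (DMD) replaces the transfer operator of a nonlinear system $\dot x=f(x)$ by a finite-rank operator computed from data. For Koopman operators, \cite{KM18} prove convergence in the strong operator topology. \cite{RK23} obtain convergence in norm by regarding the Liouville operator $A_fg=\nabla g\cdot f$ as a compact map between two different reproducing kernel Hilbert spaces (RKHSs). On this basis, \cite{ARK24} develop the SLDMD algorithm and identify its model $\hat f_M$ with unregularized occupation kernel regression \citep{LR20}. Their main theorem states that $\hat f_M\to f$ uniformly on a compact set if $f$ is polynomial and two families of functions generated by the data have dense spans. It gives no rate and does not say which data satisfy the hypotheses.

In this paper, the density hypotheses are replaced by explicit random sampling schemes, and the rate is determined from above and from below. Put
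\begin{equation}\label{eq:kL}
 k=k_M=(n!M)^{1/n},\qquad L=L_M=k\log k .
\end{equation}
The main result, Theorem \ref{thm:main}, states that for each nonzero entire vector field of order $\rho$ and each compact set $X$ with nonempty interior, almost surely,
\[
 \limsup_{M\to\infty}\frac{\log\sup_{X}\|\hat f_M-f\|_2}{L_M}=-\frac1{\max(1,\rho)} .
\]
The upper limit is a limit when $\rho\le1$, which covers polynomial and trigonometric fields. The lower bound concerns the given system, not the worst member of a class. For $\rho>2$, the field lies outside the RKHS and $A_f$ does not map one space into the other, so convergence cannot come from compactness. For $\rho<2$, Theorem \ref{thm:operator} gives the exact exponent in operator norm and shows that it equals that of the truncated singular value decomposition of $A_f$.

Quantitative results are available for other algorithms. Finite-data bounds for Galerkin approximations of Koopman operators and generators are given by \cite{LLLK24} and \cite{FMBB26}. Closer to the present setting, \cite{Ish24} uses Fock spaces to reconstruct an analytic vector field near an equilibrium with real eigenvalues, with upper bounds in the limit of infinitely many samples. For interpolation of point values with Gaussian and related kernels, super-exponential upper bounds with non-sharp constants are classical \citep{Wen04,RZ10}. On an interval, \cite{KS22} determine the worst-case error up to an exponential factor, and \cite{Yar13} proves convergence outside the RKHS. Here the dimension is arbitrary, and the data are integrals along the solutions of a nonlinear system.

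Several techniques are borrowed. These are norming sets \citep{JSW99}, the union bound of sample compression \citep{FW95}, the doubling of rates by duality \citep{Sch99}, and the use of Bernstein inequalities to leave the RKHS and to prove inverse theorems \citep{SW02,NWW06}. The main additional steps are a volume comparison that makes interpolation of trajectory integrals stable (Proposition \ref{prop:dual}) and a symmetry argument showing that no fixed function is approximated unusually fast (Proposition \ref{prop:saturation}). The following section fixes the notation.

\section{Bargmann-Fock Spaces and Dynamic Mode Decomposition}\label{sec:rkhs}
The RKHS $F^2_\mu$ of the kernel $\exp(x^\top y/\mu)$ consists of the entire functions $g=\sum_\alpha g_\alpha x^\alpha$ with real coefficients for which
\[
 \|g\|_{F^2_\mu}^2=\sum_\alpha g_\alpha^2\mu^{|\alpha|}\alpha!
 =\frac1{(\pi\mu)^n}\int_{\CC^n}|g(z)|^2e^{-|z|^2/\mu}\,\mathrm dz
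\]
is finite. Fix $0<\mu_r<\mu_d$, and let $H_d=F^2_{\mu_d}$ and $H_r=F^2_{\mu_r}$, with kernels $K_d$ and $K_r$.

Throughout, $f:\R^n\to\R^n$ is not identically zero and extends to an entire map. Its order $\rho\in[0,\infty]$ is the infimum of the numbers $s>0$ for which $|f(z)|e^{-|z|^s}$ is bounded on $\CC^n$. By Cauchy's estimates, each component $g$ of $f$ satisfies
\begin{equation}\label{eq:coef}
 |g_\alpha|\le C_\beta|\alpha|^{-\beta|\alpha|}\quad\text{if }\beta=0\text{ or }0<\beta<1/\rho .
\end{equation}
The set $X\subset\R^n$ is compact and has nonempty interior.

Given solutions $\gamma_i:[0,T_i]\to\R^n$, let $\ell_ig=\int_0^{T_i}g(\gamma_i(t))\,\mathrm dt$. The occupation kernel $r_i=\int_0^{T_i}K_r(\cdot,\gamma_i(t))\,\mathrm dt$ represents $\ell_i$ in $H_r$. Write $r=(r_1,\dots,r_M)^\top$, let $G_M$ be its Gram matrix, and let $P_M$ be the orthogonal projection onto $V_M=\vspan\{r_1,\dots,r_M\}$. Let $P_{d^M}$ be the orthogonal projection in $H_d$ onto the span of the differences $d_i=K_d(\cdot,\gamma_i(T_i))-K_d(\cdot,\gamma_i(0))$, $i\le M$. SLDMD represents $A_f$ by $P_MA_fP_{d^M}$ and returns the model
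\[
 \hat f_M(x)=DG_M^+r(x),
\]
where the $i$-th column of $D$ is $\gamma_i(T_i)-\gamma_i(0)=\ell_if$. Thus $\hat f_M=\II_Mf$ componentwise, where
\[
 \II_Mg=(\ell_1g,\dots,\ell_Mg)\,G_M^+r .
\]
This expression is defined for every continuous $g$, and it equals $P_Mg$ when $g\in H_r$.

\begin{proposition}\label{prop:bounded}
If $\rho<2$ and $0<\nu<\mu_d$, then $A_f:H_d\to F^2_\nu$ is bounded. Moreover, $P_MA_fP_{d^M}=P_MA_f$.
\end{proposition}
\begin{pf}
If $\|g\|_{H_d}\le1$, then $|g(z)|\le e^{|z|^2/(2\mu_d)}$. Cauchy's estimates give $|A_fg(z)|\le C\exp(|z|^s+(|z|+1)^2/(2\mu_d))$ for some $s<2$, and this bound is square integrable against $e^{-|z|^2/\nu}$. As in \cite{RKGJ22}, the fundamental theorem of calculus gives $A_f^*r_i=d_i$. Hence $P_{d^M}A_f^*P_M=A_f^*P_M$, and the identity follows by taking adjoints.\ifacqed
\end{pf}
The same growth estimate shows that translations are bounded from $F^2_\mu$ to $F^2_\nu$ whenever $\nu<\mu$. The theorem of \cite{ARK24} assumes that the $d_i$ span a dense subspace of $H_d$. This never holds, because the constants are orthogonal to every $d_i$, but Proposition \ref{prop:bounded} shows that the assumption can be dropped.

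Let $\|g\|_Y$ be the supremum of $|g|$ on a set $Y$, and let $\|g\|_R$ be the supremum on the complex ball $|z|\le R$. Let $\PP_j$ be the space of real polynomials of degree at most $j$, with dimension $N_j=\binom{j+n}{n}$, and let $\Pi_j$ be the Taylor truncation onto $\PP_j$. Note that $N_j\ge(j+1)^n/n!$ and that $N_j\sim a^nM$ if $j\sim ak$. The Euclidean norm of the coefficients of a polynomial $p$ is denoted by $\|p\|_c$. For each $R$ and each ball $B\subset\R^n$, there is a constant $C$ such that, for $j\ge1$, $p\in\PP_j$, and $h\in H_r$,
\begin{gather}
 \|p\|_R\le e^{Cj}\|p\|_c,\qquad \|p\|_c\le e^{Cj}\|p\|_B,\label{eq:poly}\\
 \|p\|_{H_r}\le e^{Cj}j^{j/2}\|p\|_c,\label{eq:fock}\\
 \|h-\Pi_jh\|_R\le e^{Cj}j^{-j/2}\|h\|_{H_r}.\label{eq:tail}
\end{gather}
The second bound in \eqref{eq:poly} is the Bernstein-Walsh inequality combined with Cauchy's estimates. The others follow from the definitions and the Cauchy-Schwarz inequality.

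Constants $C$ may change from line to line and do not depend on $M$. Asymptotic notation refers to $M\to\infty$, with $k$ and $L$ as in \eqref{eq:kL}. In almost sure statements, the $o(\cdot)$ terms may depend on the realization of the data.

\section{Occupation Kernels of Random Trajectories}\label{sec:random}
This section describes the data and studies the functionals $\ell_i$ on polynomials of degree close to $k$.

\subsection{Sampling Schemes}
Let $\Phi_t$ be the flow of $f$. The trajectories $\gamma_i(t)=\Phi_t(x_i)$ are determined by independent, identically distributed parameters $\omega_i\in\R^m$ with a bounded density and compact support $S$. Either of the following schemes may be used.

\emph{Scheme R (random durations).} Here $m=n+1$ and $\omega_i=(x_i,T_i)$. For each $(x,T)\in S$, $T\ge0$ and the solution from $x$ exists on $[0,T]$. Nothing else is required of $f$.

\emph{Scheme F (fixed duration).} Here $m=n$, $\omega_i=x_i$, and $T_i=T>0$. The set $S$ lies in one connected component of the open set of states whose solutions exist on $[0,T]$. This component contains an equilibrium $x_*$, not necessarily in $S$, of one of the following types.
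\begin{itemize}
\item[(F1)] The eigenvalues of the Jacobian at $x_*$ all have negative real part, or all have positive real part.
\item[(F2)] In real-analytic coordinates centered at $x_*$, the system is $\dot u_i=\Lambda_i(u)u_i$, where the $\Lambda_i$ are real-analytic and constant along solutions.
\item[(F3)] In holomorphic coordinates centered at $x_*$, the system is $\dot u_i=\Lambda_iu_i$ with $\Lambda\in\CC^n$, and the numbers $\kappa_\alpha=\int_0^Te^{t\alpha\cdot\Lambda}\,\mathrm dt$ satisfy $\inf_{\alpha}2^{|\alpha|}|\kappa_\alpha|>0$.
\end{itemize}
Section \ref{sec:examples} verifies these conditions for standard systems and shows that a fixed duration requires some such condition. From now on, the data follow Scheme R or Scheme F. Let $\ell_\omega$ denote integration along the trajectory with parameter $\omega$, and put $\Psi_g(\omega)=\ell_\omega g$.

\begin{proposition}\label{prop:observe}
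There are a compact neighborhood $Q\subset\R^m$ of $S$, a domain $U\subset\CC^m$ containing $Q$, a compact set $Y\subset U$, a ball $B_0\subset\R^n$, and constants $R_0$ and $C$ with the following property. The trajectories lie in $|x|\le R_0$, and for every entire $g$, $\Psi_g$ extends holomorphically to $U$ with
\begin{equation}\label{eq:observe}
 \|\Psi_g\|_U\le C\|g\|_{R_0},\qquad \|g\|_{B_0}\le C\|\Psi_g\|_Y .
\end{equation}
\end{proposition}
\begin{pf}
In Scheme R, fix any closed ball $B_0$. The domain of the flow is open and connected, so it contains a compact connected neighborhood $Q$ of $S\cup(B_0\times\{0\})$. In Scheme F, take a compact connected neighborhood $Q$ of $S\cup\{x_*\}$ in the given component. The solution of $\mathrm dz/\mathrm ds=Tf(z)$, $z(0)=x$, on $0\le s\le1$ is bounded and holomorphic in $\omega$ on a small connected complex neighborhood $U$ of $Q$. The formula $\Psi_g=T\int_0^1g(z(s))\,\mathrm ds$ gives the extension and the first inequality.

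In Scheme R, $g(x)=\partial_T\Psi_g(x,0)$, so the second inequality is Cauchy's estimate. In Scheme F, let $Y\subset U$ be a closed complex ball centered at $x_*$. The real ball $B_0$ is centered at $x_*$ and sufficiently small.

Assume (F1). For real $x$ near $x_*$,
\[
 |g(\Phi_Tx)-g(x)|=|\nabla\Psi_g(x)\cdot f(x)|\le C|x-x_*|\,\|\Psi_g\|_Y .
\]
The points $\Phi_{jT}x$, $x\in B_0$, stay near $x_*$ and tend to it at a uniform geometric rate as $j\to+\infty$, or as $j\to-\infty$. Summing along this orbit and using $Tg(x_*)=\Psi_g(x_*)$ proves the claim.

Assume (F2), and let $x\in B_0$ have coordinates $u$. The $\Lambda_i(u)$ are real, so the curve $z(t)$ with coordinates $u_ie^{t\Lambda_i(u)}$ stays in $Y$ throughout the complex strip $|\operatorname{Re}t|\le T$. It solves $\dot z=f(z)$ there by analytic continuation. The function $\Xi(t)=\int_0^tg(z(\tau))\,\mathrm d\tau$ grows at most linearly, and $\Xi(t+T)-\Xi(t)=\Psi_g(z(t))$ when $\operatorname{Re}t=-T/2$. Following the classical method for difference equations \citep{Nor24}, integrate $(\pi/T)^2\,\Xi(t)/\sin^2(\pi t/T)$ around the strip $|\operatorname{Re}t|\le T/2$. The only residue is $\Xi'(0)=g(x)$, and so
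\[
 g(x)=\frac{\pi}{2T^2}\int_\R\frac{\Psi_g(z(\mathrm is-T/2))}{\cosh^2(\pi s/T)}\,\mathrm ds .
\]
Hence $|g(x)|\le\|\Psi_g\|_Y/T$.

Assume (F3). If $g=\sum a_\alpha u^\alpha$ in the given coordinates, then $\Psi_g=\sum a_\alpha\kappa_\alpha u^\alpha$ on a coordinate polydisc inside $Y$ whose radius $\tau$ is independent of $g$. Therefore $|a_\alpha|\le C(2/\tau)^{|\alpha|}\|\Psi_g\|_Y$, which bounds $g$ on the polydisc of radius $\tau/4$.\ifacqed
\end{pf}

\subsection{Small Values of Trajectory Integrals}
Two classical results are needed. The first is the two-constants theorem, applied to a real ball, which is not pluripolar \citep[Chapter 4]{Kli91}. If $U\subset\CC^m$ is a bounded domain, $B\subset U\cap\R^m$ is a closed ball, and $Y\subset U$ is compact, then there is $\theta\in(0,1)$ such that every bounded holomorphic function $F$ on $U$ satisfies
\begin{equation}\label{eq:two}
 \|F\|_Y\le\|F\|_B^\theta\|F\|_U^{1-\theta}.
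\end{equation}
The second is Cartan's estimate \citep[Lecture 11]{Lev96}. If $\varphi$ is holomorphic for $|\zeta|\le2eR$, $\varphi(0)=1$, and $0<\eta<1$, then
\[
 \log|\varphi(\zeta)|\ge-\log(C_0/\eta)\,\log\max_{|w|\le2eR}|\varphi(w)|
\]
for $|\zeta|\le R$, outside discs whose radii sum to at most $\eta R$. Here $C_0$ is an absolute constant. The next proposition is a standard consequence.

\begin{proposition}\label{prop:cartan}
Let $U\subset\CC^m$ be a bounded domain, and let $Y\subset U$ and $Q\subset U\cap\R^m$ be compact. There is a constant $C$ such that, if $F$ is holomorphic on $U$, $|F|\le1$, and $\|F\|_Y\ge e^{-a}$ with $a>0$, then for all $t\ge0$,
\[
 \vol\{\omega\in Q:|F(\omega)|\le e^{-at}\}\le Ce^{-t/C}.
\]
\end{proposition}
\begin{pf}
Cover $Q$ by finitely many closed real balls $B$ of radius $\delta$ whose concentric complex balls of radius $13\delta$ lie in $U$. By \eqref{eq:two}, each $B$ contains a point $b$ with $|F(b)|\ge e^{-a/\theta}$. For a real unit vector $\xi$, apply Cartan's estimate to $F(b+\zeta\xi)/F(b)$, with $R=2\delta$ and $\eta=C_0e^{2-\theta t}$. If $\eta<1$, it gives $|F(b+\zeta\xi)|>e^{-at}$ for $\zeta\in[0,2\delta]$, outside a set of length at most $4\eta\delta$. Integration in polar coordinates about $b$ proves the bound. The remaining values of $t$ are bounded and are covered by enlarging $C$.\ifacqed
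\end{pf}
Return to the sets of Proposition \ref{prop:observe}, and let $p\in\PP_j$ with $j\ge1$ and $\|p\|_c=1$. By \eqref{eq:poly} and \eqref{eq:observe}, $\|\Psi_p\|_U\le e^{Cj}$ and $\|\Psi_p\|_Y\ge e^{-Cj}$. Proposition \ref{prop:cartan}, applied to $e^{-Cj}\Psi_p$, yields
\begin{equation}\label{eq:small}
 \vol\{\omega\in Q:|\ell_\omega p|\le e^{-jt}\}\le Ce^{-t/C},\qquad t\ge0,
\end{equation}
with $C$ independent of $j$ and $p$. Since the density is bounded, an inequality of the same form holds for the probability that $|\ell_ip|\le e^{-jt}$.

In particular, $\ell_ip\ne0$ almost surely. By induction, almost surely any $N_j$ of the functionals $\ell_i$ are linearly independent on $\PP_j$, for every $j$. Thus $G_M$ is invertible, and $\II_Mg$ is the unique element of $V_M$ with the same values under $\ell_1,\dots,\ell_M$ as $g$.

\subsection{Sampling and Interpolation of Polynomials}
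Polynomials of degree slightly below $k$ are controlled by their integrals.

\begin{proposition}\label{prop:norming}
Let $0<\epsilon<1$ and $j=\lfloor(1-\epsilon)k\rfloor$. Almost surely, for all large $M$ and all $p\in\PP_j$,
\[
 \|p\|_c\le e^{C_\epsilon k}\max_{i\le M}|\ell_ip| .
\]
\end{proposition}
\begin{pf}
For large $M$, $M-N_j\ge\epsilon M/2$. For each $E\subset\{1,\dots,M\}$ with $N_j$ elements, let $(p_{E,i})_{i\in E}$ be the basis of $\PP_j$ dual to $(\ell_i)_{i\in E}$. Condition on $(\omega_i)_{i\in E}$. By \eqref{eq:small}, the event
\[
 \|p_{E,i}\|_c\ge e^{jt}\quad\text{and}\quad|\ell_sp_{E,i}|\le1\ \text{ for all }s\le M
\]
has probability at most $(Ce^{-t/C})^{M-N_j}$. There are at most $M2^M$ pairs $(E,i)$. For a sufficiently large $t=t(\epsilon)$, the Borel-Cantelli lemma shows that, almost surely, none of these events occurs for large $M$.

Choose $E$ to maximize $|\det(\ell_ix^\alpha)_{i\in E,|\alpha|\le j}|$. Cramer's rule gives $|\ell_sp_{E,i}|\le1$ for all $s\le M$, so $\|p_{E,i}\|_c<e^{jt}$. The claim follows from $p=\sum_{i\in E}(\ell_ip)p_{E,i}$.\ifacqed
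\end{pf}
Conversely, polynomials of degree slightly above $k$ can take arbitrary prescribed integrals. A direct use of \eqref{eq:small} would cost a factor $e^{CL}$, which is as large as the quantities to be estimated. The following proposition reduces the cost to $e^{\epsilon L}$.

\begin{proposition}\label{prop:dual}
Let $0<\epsilon<1$ and $J=\lceil(1+\epsilon)k\rceil$. Almost surely, for all large $M$, there are $p_1,\dots,p_M\in\PP_J$ with $\ell_ip_i=1$, $\ell_sp_i=0$ for $s\le M$, $s\ne i$, and $\|p_i\|_c\le e^{\epsilon L}$.
\end{proposition}
\begin{pf}
Equip $\PP_J$ with the norm $\|\cdot\|_c$, and let $v_\omega\in\PP_J$ represent $\ell_\omega$. Then $\|v_\omega\|_c\le e^{Ck}$ on $Q$. Put $v_i=v_{\omega_i}$ and $W=\vspan\{v_1,\dots,v_{M-1}\}$. It suffices to prove
\begin{equation}\label{eq:loo}
 \mathbb P\big(\dist(v_M,W)<e^{-\epsilon L}\big)=O(M^{-3}).
\end{equation}
Indeed, by symmetry and the Borel-Cantelli lemma, every $v_i$ is then eventually at distance at least $e^{-\epsilon L}$ from the span of the other $M-1$. The dual basis in $\vspan\{v_1,\dots,v_M\}$ then has the required properties.

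Fix $\delta_0\le1/2$ such that the closed real and complex balls of radius $\delta_0$ centered in $S$ lie in $Q$ and $U$, respectively. Numbers $\eta\in(0,\epsilon)$ and $\delta=\delta(\eta)\le\delta_0^2$, independent of $M$, are chosen below. The constants $C_1,\dots,C_4$ depend on neither of them. Cover $S$ by finitely many closed real balls of radius $\delta$ centered in $S$. It is enough to prove \eqref{eq:loo} for the event intersected with $\{\omega_M\in B\}$, for one such ball $B$, with center $\omega_*$.

\emph{Step 1: auxiliary trajectories.} Let $j=\lfloor\eta k\rfloor$ and $N=N_j\ge\eta^nM$. Take $t=C_1\log(1/\delta)$ in \eqref{eq:small}, with $C_1$ so large that the right side is less than $\vol B$. Then every $p\in\PP_j$ of norm one satisfies $|\ell_bp|\ge\delta^{C_1\eta k}$ at some $b\in B$. Apply this repeatedly, each time to a polynomial annihilated by the functionals already chosen. The result is a set of deterministic points $b_1,\dots,b_N\in B$ such that each $w_s=v_{b_s}$ is at distance at least $\delta^{C_1\eta k}$ from the span of $w_1,\dots,w_{s-1}$.

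\emph{Step 2: comparison of volumes.} For $s<M$, let $\Delta_s$ be the distance from $v_s$ to the span of $w_1,\dots,w_N,v_1,\dots,v_{s-1}$. This span is a proper subspace of $\PP_J$ for large $M$, because $1+\eta^n<(1+\epsilon)^n$. Apply \eqref{eq:small} to a unit vector orthogonal to it. Conditionally on $\omega_1,\dots,\omega_{s-1}$, the variable $Z_s=-J^{-1}\log\Delta_s$ satisfies $\mathbb P(Z_s\ge t)\le Ce^{-t/C}$, and hence $\mathbb E\,e^{Z_s/(2C)}\le1+C$. By Markov's inequality,
\begin{equation}\label{eq:product}
 \prod_{s<M}\Delta_s\ge e^{-C_2kM}
\end{equation}
with probability at least $1-e^{-M}$. Fix $\omega_1,\dots,\omega_{M-1}$ satisfying \eqref{eq:product}. Compute the volume of the parallelepiped spanned by $w_1,\dots,w_N,v_1,\dots,v_{M-1}$ by orthogonalization, first starting with the $w_s$ and then starting with the $v_s$. This gives
\[
 \delta^{C_1\eta kN}e^{-C_2kM}\le e^{CkM}\max_{s\le N}\dist(w_s,W)^N .
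\]
Consequently, there is a unit vector $p\perp W$ such that the function $F=e^{-Ck}\Psi_p$ satisfies $|F|\le1$ on $U$ and
\[
 \|F\|_B\ge\delta^{C_1\eta k}e^{-C_3\eta^{-n}k}\ge\delta^{(C_1+1)\eta k}.
\]
The last inequality holds upon choosing $\delta\le\exp(-C_3\eta^{-n-1})$.

\emph{Step 3: slow growth near $B$.} Let $\phi(\tau)$ be the logarithm of the maximum of $|F|$ on the complex ball of radius $\tau$ about $\omega_*$. By Hadamard's three circles theorem, $\phi$ is convex in $\log\tau$. Since $\phi(\delta_0)\le0$ and $\log(\delta_0/\delta)\ge\frac12\log(1/\delta)$,
\[
 \phi(2\delta)-\phi(\delta)\le\frac{-\phi(\delta)\log2}{\log(\delta_0/\delta)}\le a\coloneqq2(C_1+1)\eta k .
\]
Apply Proposition \ref{prop:cartan} to $\xi\mapsto e^{-\phi(2\delta)}F(\omega_*+\delta\xi)$ on $|\xi|<2$, with the closed complex and real unit balls as the two compact sets. Its constant $C_4$ depends only on $m$. With $t=3C_4\log M$, it shows that, outside a subset of $B$ of volume at most $C_4M^{-3}$,
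\[
 \dist(v_\omega,W)\ge|F(\omega)|\ge\delta^{(C_1+1)\eta k}e^{-3C_4a\log M}.
\]
Choose $\eta$ so that $6n(C_1+1)C_4\eta<\epsilon$. Since $k\log M\le nL$ and $k=o(L)$, the right side exceeds $e^{-\epsilon L}$ for large $M$. As $\omega_M$ is independent of the other parameters and has a bounded density, \eqref{eq:loo} follows.\ifacqed
\end{pf}
In the next two sections, these polynomial estimates are transferred to the span of the occupation kernels. Limits in auxiliary parameters such as $\epsilon$ are taken along countable sequences.

\section{Finite-rank Approximation of the Liouville Operator}\label{sec:operator}

\subsection{Projection onto the Occupation Kernels}
\begin{proposition}\label{prop:projection}
Almost surely, for each $R$, uniformly in $h\in V_M^\perp$ and in $\alpha$,
\begin{align}
 \|h\|_R&\le e^{-(1/2-o(1))L}\|h\|_{H_r},\label{eq:zeros}\\
 \|(1-P_M)x^\alpha\|_{H_r}&\le e^{-(1/2-o(1))L}\mu_r^{|\alpha|}\alpha! .\label{eq:monomial}
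\end{align}
\end{proposition}
\begin{pf}
Let $j=\lfloor(1-\epsilon)k\rfloor$. Since $\ell_ih=0$ for $i\le M$, \eqref{eq:tail} and \eqref{eq:observe} give $|\ell_i\Pi_jh|\le e^{Cj}j^{-j/2}\|h\|_{H_r}$. By Proposition \ref{prop:norming}, \eqref{eq:poly}, and \eqref{eq:tail}, $\|h\|_R\le e^{O(k)}j^{-j/2}\|h\|_{H_r}$. Letting $\epsilon\to0$ proves \eqref{eq:zeros}. For $h=(1-P_M)x^\alpha$, Cauchy's estimate on the unit polydisc gives
\[
 \|h\|_{H_r}^2=\langle h,x^\alpha\rangle_{H_r}=\mu_r^{|\alpha|}\alpha!\,h_\alpha\le\mu_r^{|\alpha|}\alpha!\,\|h\|_{\sqrt n},
\]
so \eqref{eq:monomial} follows from \eqref{eq:zeros}.\ifacqed
\end{pf}
In particular, the span of the occupation kernels is almost surely dense in $H_r$. This is the remaining density hypothesis of \cite{ARK24}.

\subsection{Singular Values and Optimality}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A_f:H_d\to H_r$. The smallest error attainable in operator norm by any operator of rank at most $M$ is $\sigma_{M+1}$.

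\begin{theorem}\label{thm:operator}
If $f\not\equiv0$ has order $\rho<2$ and the data follow Scheme R or Scheme F, then $A_f:H_d\to H_r$ is compact and, almost surely,
\begin{multline*}
 \lim_{M\to\infty}\frac{\log\|A_f-P_MA_fP_{d^M}\|}{(n!M)^{1/n}}\\
 =\lim_{M\to\infty}\frac{\log\sigma_{M+1}}{(n!M)^{1/n}}=-\frac12\log\frac{\mu_d}{\mu_r}.
\end{multline*}
\end{theorem}
\begin{pf}
Put $q=(\mu_r/\mu_d)^{1/2}$. By Proposition \ref{prop:bounded}, the error is $\|(1-P_M)A_f\|$, which is at least $\sigma_{M+1}$. It suffices to bound the former above by $q^{(1-o(1))k}$ and the latter below by $q^{(1+o(1))k}$.

Fix $\nu\in(\mu_r,\mu_d)$, and let $h=A_fg$ with $\|g\|_{H_d}\le1$. Then $\|h\|_{F^2_\nu}\le C_\nu$, so that $|h_\alpha|\le C_\nu(\nu^{|\alpha|}\alpha!)^{-1/2}$ and
\begin{equation}\label{eq:trunc}
 \|h-\Pi_jh\|_{H_r}\le C_\nu(\mu_r/\nu)^{j/2}.
\end{equation}
For $j=\lfloor(1-\epsilon)k\rfloor$, \eqref{eq:monomial} gives
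\[
 \|(1-P_M)\Pi_jh\|_{H_r}\le e^{-(1/2-o(1))L}j^{j/2}\le e^{-(\epsilon/2-o(1))L}.
\]
This is negligible compared with the right side of \eqref{eq:trunc}. Letting $\epsilon\to0$ and $\nu\to\mu_d$ proves the upper bound. Since $\Pi_jA_f$ has rank at most $N_j$, \eqref{eq:trunc} also shows, without reference to the data, that $A_f$ is compact and
\begin{equation}\label{eq:sigma}
 \sigma_i\le q^{(1-o(1))k_i}\quad\text{as }i\to\infty .
\end{equation}

For the lower bound, suppose first that $f(0)\ne0$. Orthogonal changes of variables are unitary on both spaces, so assume $f(0)=a\mathbf e_1$ with $a>0$. Then $A_f(x_1x^\alpha)$ is $a(\alpha_1+1)x^\alpha$ plus terms of higher degree. Order the multi-indices by degree, so that the $i$-th has degree at most $k_i$, and keep the first $N$. The matrix of $A_f$ between the normalized monomials $x_1x^\alpha\in H_d$ and $x^\alpha\in H_r$ is triangular, with diagonal entries $a\sqrt{(\alpha_1+1)/\mu_d}\,q^{|\alpha|}$. Its determinant is at most $\sigma_1\cdots\sigma_N$, so
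\[
 \sigma_1\cdots\sigma_N\ge(a/\sqrt{\mu_d})^Nq^{k_1+\cdots+k_N}.
\]
Take $N=\lceil(1+\epsilon)M\rceil$ and bound the first $M$ factors by \eqref{eq:sigma}. This leaves
\[
 \sigma_{M+1}^{N-M}\ge q^{(N-M)k_N}e^{-o(Mk)} .
\]
Since $k_N/k\to(1+\epsilon)^{1/n}$, letting $\epsilon\to0$ proves the lower bound.

In general, choose $y\in\R^n$ with $f(y)\ne0$, and let $\tau_yg=g(\cdot+y)$. For $\mu_d'>\mu_d$ and $\mu_r'<\mu_r$, the singular values of
\[
 A_{\tau_yf}=\tau_yA_f\tau_{-y}:F^2_{\mu_d'}\to F^2_{\mu_r'}
\]
are at most $C\sigma_i$. Apply the preceding case to this operator, and let $\mu_d'\to\mu_d$ and $\mu_r'\to\mu_r$.\ifacqed
\end{pf}
Applied to the coordinate functions, Theorem \ref{thm:operator} bounds the error of $\hat f_M$ by $e^{-ck}$ with $c>0$. The following section shows that the true error is much smaller.

\section{The Convergence Rate of the SLDMD Algorithm}\label{sec:SLDMD}

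\subsection{Stability}
\begin{proposition}\label{prop:stable}
Let $b=R_0/\mu_r$. Almost surely, uniformly in $u=c^\top r\in V_M$ and $z\in\CC^n$,
\begin{gather}
 \sum_{i\le M}|c_i|\le e^{(1/2+o(1))L}\|u\|_{H_r},\label{eq:gram}\\
 |u(z)|\le e^{o(L)}(1+|z|)^ke^{b|z|}\max_{i\le M}|\ell_iu|,\label{eq:stable}\\
 \max_{i\le M}|\ell_iu|\le e^{o(L)}\|u\|_X .\label{eq:fromX}
\end{gather}
\end{proposition}
\begin{pf}
With the polynomials of Proposition \ref{prop:dual}, $c_i=\langle u,p_i\rangle_{H_r}$, and \eqref{eq:fock} gives $\|p_i\|_{H_r}\le e^{CJ}J^{J/2}e^{\epsilon L}$. Letting $\epsilon\to0$ proves \eqref{eq:gram}.

Normalize $u$ so that $\max_i|\ell_iu|=1$. Then $\|u\|_{H_r}^2=\sum_ic_i\ell_iu\le\sum_i|c_i|$, and \eqref{eq:gram} implies $\sum_i|c_i|\le e^{(1+o(1))L}$. Let $j=\lfloor(1-\epsilon)k\rfloor$. Expanding the exponential in the definition of $r_i$ yields
\begin{align*}
 |(u-\Pi_ju)(z)|&\le C\,\frac{(b|z|)^{j+1}}{(j+1)!}\,e^{b|z|}\sum_i|c_i|\\
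 &\le e^{(\epsilon+o(1))L}|z|^{j+1}e^{b|z|}.
\end{align*}
Hence $\max_i|\ell_i\Pi_ju|\le e^{(\epsilon+o(1))L}$. By Proposition \ref{prop:norming}, $\|\Pi_ju\|_c$ obeys a bound of the same form, so $|\Pi_ju(z)|\le e^{(\epsilon+o(1))L}(1+|z|)^j$. Adding the two bounds and letting $\epsilon\to0$ proves \eqref{eq:stable}.

Finally, $X$ contains a real ball. For a fixed large $R$, \eqref{eq:observe}, \eqref{eq:two}, and \eqref{eq:stable} give
\[
 1\le C\|u\|_{R_0}\le C\|u\|_X^\theta\|u\|_R^{1-\theta}\le e^{o(L)}\|u\|_X^\theta,
\]
which is \eqref{eq:fromX}.\ifacqed
\end{pf}

\subsection{Saturation}
If a function were approximated unusually well by the first $M$ occupation kernels, then later kernels would receive negligible coefficients. The next proof shows that this is incompatible with the symmetry of the data.

\begin{proposition}\label{prop:saturation}
For each nonzero $g\in H_r$, almost surely,
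\[
 \|g-P_Mg\|_{H_r}\ge e^{-(1/2+o(1))L}.
\]
\end{proposition}
\begin{pf}
Fix $\eta\in(0,1)$, and put $M'=\lceil(1+\eta/2)M\rceil$ and $s=\lceil\log^2M\rceil$. Write $P_{M'}g=\sum_{i\le M'}c_ir_i$, and let
\[
 E=\{i\le M':|c_i|>e^{-\eta L}\}.
\]
Almost surely, the following two statements hold for all large $M$.

\emph{(i) If $E\subset\{1,\dots,M\}$, then $|E|<s$.} The law of $E$ is invariant under permutations of $\{1,\dots,M'\}$. Given its size, $E$ is therefore uniformly distributed. Hence (i) fails with probability at most $(M/M')^s$, which is summable in $M$.

\emph{(ii) The distance from $g$ to the span of any $s$ of $r_1,\dots,r_{M'}$ is at least $e^{-3s^4}$.} Consider $r_1,\dots,r_s$, and let $\Delta_i$ be the distance from $r_i$ to $\vspan\{g,r_1,\dots,r_{i-1}\}$. Since $N_s>s$, some $p\in\PP_s$ with $\|p\|_c=1$ is orthogonal to this span in $H_r$. By \eqref{eq:fock}, and by \eqref{eq:small} with $t=s^2$,
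\[
 \Delta_i\ge|\ell_ip|/\|p\|_{H_r}\ge e^{-2s^3}
\]
for large $M$, except with conditional probability at most $Ce^{-s^2/C}$. Suppose that this bound holds for all $i\le s$. Computing the volume spanned by $g,r_1,\dots,r_s$ in two orders and using $\|r_i\|_{H_r}\le C$ gives
\[
 \dist(g,V_s)\ge C^{-s}\|g\|_{H_r}\prod_{i\le s}\Delta_i\ge e^{-3s^4}.
\]
Thus (ii) fails with probability at most $Cs(M')^se^{-s^2/C}$, which is also summable.

Now suppose that $M$ is large and $\|g-P_Mg\|_{H_r}\le e^{-(1/2+2\eta)L}$. The same bound then holds for $g-P_{M'}g$ and for $P_{M'}g-P_Mg$. Apply \eqref{eq:gram} to the latter function, with $M'$ in place of $M$. Since $L_{M'}/L\to(1+\eta/2)^{1/n}$, it gives $|c_i|\le e^{-3\eta L/2}$ for $M<i\le M'$. Hence $E\subset\{1,\dots,M\}$, and $|E|<s$ by (i). On the other hand,
\[
 \Big\|g-\sum_{i\in E}c_ir_i\Big\|_{H_r}\le e^{-(1/2+2\eta)L}+CM'e^{-\eta L}.
\]
This contradicts (ii), because $s^4=o(L)$. Letting $\eta\to0$ completes the proof.\ifacqed
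\end{pf}

\subsection{The Exact Rate}
\begin{theorem}\label{thm:main}
Let $f\not\equiv0$ be an entire vector field on $\R^n$ of order $\rho\in[0,\infty]$, let the data follow Scheme R or Scheme F, and let $X\subset\R^n$ be compact with nonempty interior. Then, for every $\mu_r>0$, almost surely,
\begin{equation}\label{eq:main}
 \limsup_{M\to\infty}\frac{\log\sup_{X}\|\hat f_M-f\|_2}{M^{1/n}\log M}=-\frac{(n!)^{1/n}}{n\max(1,\rho)} .
\end{equation}
If $\rho\le1$, and in particular if $f$ is polynomial, then the upper limit is a limit.
\end{theorem}
\begin{pf}
Since $L\sim n^{-1}(n!)^{1/n}M^{1/n}\log M$, the claim is that the logarithm of the error, divided by $L$, has upper limit $-1/\max(1,\rho)$. Let $g$ denote a component of $f$.

\emph{Upper bound.} Take $0<\beta<1/\max(1,\rho)$ if $\rho<\infty$, and $\beta=0$ otherwise. Fix $R\ge R_0$ and let $j=\lfloor k\rfloor$. By \eqref{eq:zeros}, \eqref{eq:monomial}, \eqref{eq:coef}, and $\alpha!\le|\alpha|^{|\alpha|}$,
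\begin{align*}
 \|(1-\II_M)\Pi_jg\|_R&\le e^{-(1-o(1))L}\sum_{|\alpha|\le j}|g_\alpha|\mu_r^{|\alpha|}\alpha!\\
 &\le e^{-(\beta-o(1))L}.
\end{align*}
Also $\|g-\Pi_jg\|_R\le e^{-(\beta-o(1))L}$. This follows from \eqref{eq:coef} if $\beta>0$, and from convergence of the Taylor series if $\beta=0$. By \eqref{eq:observe} and \eqref{eq:stable}, $\|\II_M(g-\Pi_jg)\|_R$ obeys a bound of the same form. Since $\beta$ is arbitrary in its range,
\begin{equation}\label{eq:upper}
 \|g-\II_Mg\|_R\le e^{-L/\max(1,\rho)+o(L)}\quad\text{for every }R.
\end{equation}

\emph{Lower bound for $\rho\le1$.} Choose $g\not\equiv0$ and let $j=\lceil3k\rceil$. Now \eqref{eq:coef} holds for every $\beta\in(0,1)$. It follows that $g\in H_r$ and
\begin{gather*}
 \sum_{|\alpha|\le j}|g_\alpha|\mu_r^{|\alpha|}\alpha!\le e^{o(L)},\\
 \|g-\Pi_jg\|_{H_r}\le e^{-(3/2-o(1))L}.
\end{gather*}
Put $h=g-P_Mg=g-\II_Mg$. Use Proposition \ref{prop:saturation}, split $g$ at degree $j$, and recall that $|h_\alpha|\le\|h\|_{\sqrt n}$. This gives
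\begin{align*}
 e^{-(1+o(1))L}&\le\|h\|_{H_r}^2=\langle h,g\rangle_{H_r}\\
 &\le e^{o(L)}\|h\|_{\sqrt n}+e^{-(3/2-o(1))L}\|g\|_{H_r}.
\end{align*}
Hence $\|h\|_{\sqrt n}\ge e^{-(1+o(1))L}$. By \eqref{eq:two} and \eqref{eq:upper},
\[
 e^{-(1+o(1))L}\le\|h\|_X^\theta\,e^{-(1-\theta)(1-o(1))L},
\]
and so $\|h\|_X\ge e^{-(1+o(1))L}$. This holds along the full sequence, so the limit exists.

\emph{Lower bound for $\rho>1$.} Suppose that the upper limit, normalized by $L$, is less than $-1/\rho$. Then it is less than $-\beta$ for some $\beta\in(1/\rho,1)$. Apply \eqref{eq:fromX} and \eqref{eq:stable} to $u_M=\II_Mg-\II_{M-1}g\in V_M$. Since $L_{M-1}\sim L_M$, for all large $M$ and all $z\in\CC^n$,
\begin{align*}
 |u_M(z)|&\le\big((1+|z|)k^{-\beta}\big)^ke^{b|z|}\\
 &\le e^{-k}\exp\big(C(1+|z|)^{1/\beta}\big).
\end{align*}
The second inequality uses $\beta<1$ and $\sup_{t>0}(wt^{-\beta})^t=\exp(\beta w^{1/\beta}/e)$ with $w=e(1+|z|)$. As $\sum_Me^{-k_M}<\infty$, the sequence $\II_Mg$ converges locally uniformly on $\CC^n$ to an entire function of order at most $1/\beta$. The limit agrees with $g$ on $X$, and therefore everywhere. This applies to every component, so $\rho\le1/\beta$, which is a contradiction.\ifacqed
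\end{pf}
The exponent in \eqref{eq:main} does not depend on the kernel parameter, the sampling density, the durations, or the position of $X$ relative to the data. The theorem also shows that an entire vector field is recovered at a rate $\exp(-cM^{1/n}\log M)$, for some $c>0$, exactly when its order is finite.

\section{Occupation Kernel Regression}\label{sec:OKR}
Occupation kernel regression (OKR) with parameter $\lambda\ge0$ replaces $G_M^+$ by $(G_M+\lambda I)^{-1}$ \citep{LR20,ARK24}. The next result accounts for regularization and for errors in the displacements, with the occupation kernels kept exact.

\begin{proposition}\label{prop:okr}
Suppose that each entry of $\tilde D-D$ has modulus at most $\varepsilon$, and let $\tilde f_M=\tilde D(G_M+\lambda I)^{-1}r$. Almost surely, uniformly in $\tilde D$ and $\lambda$,
\[
 \sup_X\|\tilde f_M-\hat f_M\|_2\le e^{o(L)}(\varepsilon+\lambda e^L).
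\]
\end{proposition}
\begin{pf}
The components of $\tilde f_M-\hat f_M$ belong to $V_M$. Their values under $\ell_1,\dots,\ell_M$ form the matrix
\[
 (\tilde D-D)(G_M+\lambda I)^{-1}G_M-\lambda D(G_M+\lambda I)^{-1}.
\]
The entries of $D$ are bounded, $\|(G_M+\lambda I)^{-1}G_M\|\le1$, and $\|G_M^{-1}\|\le e^{(1+o(1))L}$ by \eqref{eq:gram}. The claim follows from \eqref{eq:stable}.\ifacqed
\end{pf}
Theorem \ref{thm:main} therefore holds for OKR whenever $\varepsilon+\lambda e^L\le e^{-(1+\eta)L}$ for some fixed $\eta>0$.

\section{Examples}\label{sec:examples}
Scheme R applies to every entire vector field, so this section concerns a fixed duration $T$. All the systems named below are forward complete. The initial states may thus be drawn from any bounded, compactly supported density.

The Duffing oscillator $\dot x_1=x_2$, $\dot x_2=x_1-x_1^3$, used by \cite{ARK24}, is Hamiltonian with a saddle at the origin. Near a hyperbolic equilibrium, an analytic planar Hamiltonian takes the form $\chi(u_1u_2)$ in real-analytic canonical coordinates \citep{Mos56}. Hence (F2) holds with $\Lambda_1=-\Lambda_2=\chi'(u_1u_2)$. For every $T>0$, almost surely,
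\[
 \sup_X\|\hat f_M-f\|_2=\exp\big(-(1+o(1))\sqrt{M/2}\,\log M\big).
\]
The damped pendulum has order one and satisfies (F1), so it has the same rate. The field $f(x)=(-x_1+\sin(x_2^3),-x_2)^\top$ also satisfies (F1). Its first component has order three and does not belong to $H_r$. SLDMD nevertheless converges, and the upper limit in \eqref{eq:main} is one third of that for the Duffing oscillator.

For any $\Lambda\in\CC^n$, the inequality in (F3) holds for almost every $T$. To see this, restrict $T$ to a bounded interval. If $|\alpha|$ is large and $|\kappa_\alpha|\le2^{-|\alpha|}$, then $T$ is within $2^{1-|\alpha|}$ of zero or of one of $O(|\alpha|)$ points $2\pi\mathrm il/(\alpha\cdot\Lambda)$, $l\in\mathbb Z$. The measures of these sets are summable over $\alpha$, and each $\kappa_\alpha$ vanishes for at most countably many $T$. If $\Lambda$ is real, then $\kappa_\alpha\ge c/(1+|\alpha|)$, and the inequality holds for every $T$.

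By \cite{Sie52}, the coordinates in (F3) exist if the Jacobian is diagonalizable and its eigenvalues satisfy $|\alpha\cdot\Lambda-\Lambda_i|\ge c|\alpha|^{-\tau}$ for some $c,\tau>0$, all $i$, and all $|\alpha|\ge2$. For the Lorenz system with parameters $(10,28,8/3)$, the eigenvalues at the origin are $(-11\pm\sqrt{1201})/2$ and $-8/3$. A relation $l\cdot\Lambda=0$ with $l=\alpha-\mathbf e_i$ forces $l_1=l_2\ge0$ and $33l_1+8l_3=0$ with $l_3\ge-1$, so $l=0$. For $|\alpha|\ge2$, the number $6\,l\cdot\Lambda$ is thus a nonzero element of $\mathbb Z[\sqrt{1201}]$, and multiplication by its conjugate gives $|l\cdot\Lambda|\ge c/|\alpha|$. Theorems \ref{thm:operator} and \ref{thm:main} therefore apply to the Lorenz system for every $T>0$.

The conditions in Scheme F cannot simply be omitted. For $\dot x=1$ on $\R$, the function $\cos(2\pi x/T)\in H_r$ is orthogonal to every occupation kernel of duration $T$, and its inner product with $f$ is one. Hence $\hat f_M=P_Mf$ converges to an entire function other than $f$, for every choice of initial states. Random durations remove this obstruction.

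\section{Conclusion}
This paper turns the qualitative convergence theorem for SLDMD into exact exponents for randomly sampled trajectories. In operator norm, the algorithm attains the exponent of the best approximation of rank $M$. The model converges for every entire vector field of finite order, and its exponent depends only on that order and on the dimension.

The results identify the leading term of the logarithm of the error, and they assume that the occupation kernels are evaluated exactly. Lower-order terms, convergence for vector fields of infinite order, and noise along the trajectories are not treated here.

\end{document}
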